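# A Communication Threshold for Learning Stealth Attacks on Linearized State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—An information-theoretic stealth attack must reproduce the correlations among the measurements of a power system. We study how $m$ agents, one per sensor, can learn such an attack. Each agent holds $k$ past readings of its sensor, does not know which sensor that is, and broadcasts at most $b$ bits in an arbitrary interactive protocol with a shared secret key. The Jacobian is assumed sparse and bounded, and the Gaussian states have a well-conditioned covariance with bounded absolute row sums. We prove that for $b\le(1-\epsilon)\log_2m$ the optimal ergodic cost per sensor is asymptotically the same as with no communication, uniformly in $k$. The constant $1$ in this statement cannot be increased. When the sensor variances take finitely many values, each with positive frequency, we determine the cost for $k$ proportional to $m$ and between the critical scales $k\asymp m^{1/d}$. For copies of a fixed test system with two partially correlated sensors, a near-optimal attack below the threshold needs order $m$ noiseless readings, and no number of noisy readings suffices. With a large enough multiple of $\log m$ bits, $O(\log m)$ readings of either kind suffice.

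**Index Terms**—Data injection attack, information-theoretic stealth attacks, statistical learning, communication complexity, ergodic performance.

## I. Introduction

Data injection attacks corrupt the state estimate of a power system by altering sensor readings in a way that the operator's detector misses [1]. In the formulation of Sun, Esnaola, Perlaza and Poor [2], [3], the attacker minimizes the sum of two terms. One is the information that the corrupted measurements carry about the state. The other is their Kullback–Leibler divergence from normal measurements. For Gaussian states the optimal attack has the covariance of the noiseless measurements, which in practice has to be learned. Learning attacks against residual detectors is studied in [4].

Sun, Esnaola, Tulino and Poor [5], [6] evaluate the attack built from a sample covariance matrix. It needs a number of samples proportional to the size of the system, and they propose this as a guide to how much historical data can safely be released. Such a guide calls for a converse that holds for all attacks. For a central attacker the converse can fail. The asymptotic model of [6] repeats the spectrum of a fixed test system, so it is realized by disjoint copies of that system. The covariance is then sparse, and thresholding [7] learns it from logarithmically many samples.

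The sample covariance attack has a different advantage. If every compromised sensor injects the same random Gaussian combination of its own past readings, the injected vector has exactly the sample covariance. No sensor needs the Jacobian or the data of another sensor. Thresholding requires traffic between field devices, which an operator can restrict. This suggests that the learning requirement is governed by communication.

In this paper we establish that dependence for systems with a sparse Jacobian and summable, well-conditioned state correlations. There are $m$ agents that do not know where in the system they sit, and each may broadcast $b$ bits.

1. For $b\le(1-\epsilon)\log_2m$, communication does not lower the asymptotic cost per sensor, whatever the number of samples or rounds (Theorem 2). This is false with $1+\epsilon$ in place of $1-\epsilon$ (Proposition 1).
2. An excess cost of $\eta$ per sensor is achieved with $O(\eta^{-2}\log m)$ samples and bits (Theorem 3).
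3. With finitely many sensor variances, each of positive frequency, the optimal cost below the threshold is the value of an explicit convex program. This holds for sample size $k$ proportional to $m$ and between the scales $k\asymp m^{1/d}$ (Theorem 4).
4. For replicated test systems with two partially correlated sensors, the linear requirement found in [6] holds for every attack below the threshold. If the stored readings are noisy, the excess cost stays positive even with unlimited data (Corollary 1).

Decentralized stealth attacks with independent injections and known statistics are studied in [8]. Communication lower bounds for estimating correlations between parties with known roles are given in [9], [10]. Our converse instead rests on a simulation theorem: a short protocol on randomly assigned inputs reveals almost nothing about the collection of inputs, and its outputs are almost local (Theorem 1).

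The closest precedents for that theorem are due to Blanc [11] and to Han and Niles-Weed [12]. Blanc bounds the information revealed about an i.i.d. data set by short answers computed on freshly drawn points. Han and Niles-Weed use permanents to compare permutation mixtures with product measures. Here the inputs are dependent, and each agent keeps its input and may speak repeatedly. The Hermite expansion in Theorem 4 follows work on maximal correlation and hashing [13], [14]. Its polynomial scales parallel those in kernel regression [15].

Section II describes the system model. Section III presents the learning scenario and auxiliary results. Section IV proves the threshold, and Section V evaluates the cost below it. Section VI treats replicated test systems, and Section VII concludes.

## II. System Model

### A. Linearized Gaussian Measurements

The measurements are $Y=HX+Z$, where $H\in\mathbb R^{m\times n}$ and where $X\sim\mathcal N(0,\Sigma_{XX})$ and $Z\sim\mathcal N(0,\sigma^2I)$ are independent. Write
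$$\Gamma=H\Sigma_{XX}H^{\mathsf T},\qquad \Sigma_{YY}=\Gamma+\sigma^2I,\qquad \Omega=\Sigma_{YY}^{-1}.$$

The training data form a matrix $\xi\in\mathbb R^{m\times k}$ with independent $\mathcal N(0,T)$ columns, where $T=\Gamma+\tau^2I$. Row $\xi_s$ is the *record* of sensor $s$. Noiseless training data, as in [6], correspond to $\tau=0$. Actual readings correspond to $\tau=\sigma$.

**Definition 1.** For $B\ge1$, a system with $n\le m$ is *$B$-regular* if:

- each row and column of $H$ has at most $B$ nonzero entries, all of magnitude at most $B$, and each row has Euclidean norm at least $1/B$;
- $\Sigma_{XX}\succeq I/B$, and the absolute row sums of $\Sigma_{XX}$ are at most $B$;
- $1/B\le\sigma\le B$ and $0\le\tau\le B$.

All systems in this paper are $B$-regular, with $B$ fixed as $m$ grows. The second condition holds for the Toeplitz covariances $(r^{|i-j|})$, $0\le r<1$, used in [6].

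Logarithms are natural unless indicated. Positive constants $C,c$ depend only on $B$ unless indicated. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\circ$ for the entrywise product.

The matrices $\Gamma$, $T$ and $\Sigma_{YY}$ have absolute row sums at most $C$ and diagonal entries at least $c$. Truncating the Neumann series for $\Omega$ gives, for every $\eta>0$, a symmetric decomposition
$$\Omega=\Omega_1+\Omega_2,\qquad \max_s\sum_{s'}|(\Omega_1)_{ss'}|\le C_\eta,\qquad \|\Omega_2\|\le\eta. \tag{1}$$

### B. Information-Theoretic Stealth Attacks

An attack is a square-integrable random vector $A$ such that $(A,\xi)$ is independent of $(X,Z)$. The operator receives $Y_A=Y+A$. As in [6], the data integrity cost is computed given the training data and then averaged:
$$I(X;Y_A\mid\xi)+\mathbb E\,D(P_{Y_A|\xi}\|P_Y)=\tfrac12\operatorname{tr}(\Omega\Gamma)+\mathcal J(A),\qquad \mathcal J(A):=\mathbb E\,D(P_{A+Z|\xi}\|P_Y).$$
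Both sides equal $-\mathbb E\log p_Y(Y_A)-h(A+Z\mid\xi)$. The term $\frac12\operatorname{tr}(\Omega\Gamma)$ is the optimal cost with perfect knowledge, so $\mathcal J$ is the *excess cost*. It satisfies
$$\mathcal J(A)=\mathcal J(0)+\tfrac12\mathbb E[A^{\mathsf T}\Omega A]-\mathcal I(A),\qquad \mathcal I(A):=I(A;A+Z\mid\xi), \tag{2}$$
with $\mathcal J(0)\le Cm$. Since $\mathcal I(A)\le\frac m2\log(1+\mathbb E\|A\|^2/(m\sigma^2))$,
$$\mathcal J(A)\le\mathcal J(0)\quad\Longrightarrow\quad\mathbb E\|A\|^2\le Cm. \tag{3}$$

If $A$ is $\mathcal N(0,K)$ given $\xi$, then $\mathcal J(A)=m\,\mathbb EJ(K)$, where
$$J(K)=\frac1{2m}\Big(\operatorname{tr}\big(\Omega(K+\sigma^2I)\big)-m-\log\big|\Omega(K+\sigma^2I)\big|\Big).$$
For $K,K'\succeq0$,
$$J(K)\le\frac Cm\|K-\Gamma\|_F^2,\qquad |J(K)-J(K')|\le\frac Cm\|K-K'\|_*\le\frac C{\sqrt m}\|K-K'\|_F. \tag{4}$$
The first bound uses $x-1-\log x\le(x-1)^2/x$. The second holds because the gradient of $2mJ$ is $\Omega-(K+\sigma^2I)^{-1}$.

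## III. Learning Scenario with Limited Communication

### A. Learning Scenario Setting

Agent $j\in\{1,\dots,m\}$ controls sensor $\pi(j)$ and sees only the record $\xi_{\pi(j)}$. The agents know all system parameters but not the permutation $\pi$. This is a weak form of not knowing the topology, so our lower bounds also apply to agents that know less. The agents share an unlimited random key $\omega$, independent of the data and unknown to the operator.

**Definition 2.** A *$b$-bit protocol* assigns a binary tree to each value of the key. Each internal node belongs to one agent, who broadcasts a bit computed from its record and so selects the next node. No agent owns more than $b$ nodes on any path from the root. At the leaf $\Pi$, called the *transcript*, agent $j$ injects $A_{\pi(j)}=a_j(\xi_{\pi(j)})$, where the function $a_j$ depends on $(\omega,\Pi)$.

The optimal excess cost per sensor is
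$$\mathcal C(k,b)=\inf_{b\text{-bit protocols}}\ \max_\pi\ \frac1m\mathcal J(A).$$

**Definition 3.** An attack is *local with seed $U$* if there are kernels $W_u$ such that, given $(\xi,U)$, the entries $A_s$ are independent with laws $W_U(\cdot\mid\xi_s)$. It is *silent* if, in addition, $U$ is independent of $\xi$.

A silent attack is a $0$-bit protocol whose cost does not depend on $\pi$.

### B. Auxiliary Results

The first lemma is a weighted form of Brègman's inequality, of the kind obtained by Soules [16]. The proof is Radhakrishnan's entropy argument [17]. Put $t_0=3+2\log(1+m)$.

**Lemma 1.** *If an $m\times m$ matrix has entries $a_{is}\in[0,1]$ and row sums $r_i$, then*
$$\frac{\operatorname{perm}(a)}{m!}\le\prod_i\frac{r_i+t_0}m.$$

*Proof.* Assume that the permanent is positive. Draw a permutation $\pi$ with probability proportional to $\prod_ia_{i\pi(i)}$. Then $\log\operatorname{perm}(a)$ is the entropy of $\pi$ plus $\sum_i\mathbb E\log a_{i\pi(i)}$.

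Give the rows independent uniform labels $u_i\in[0,1]$, and reveal the values $\pi(i)$ in decreasing order of label. By the chain rule and Gibbs' inequality, row $i$ contributes at most the expected logarithm of its total weight on the unused columns. Given $\pi$ and $u_i$, that weight has mean at most $1+u_ir_i$. Hence
$$\log\operatorname{perm}(a)\le\sum_i\int_0^1\log(1+ur_i)\,du=\sum_i\log\frac{(1+r_i)^{1+1/r_i}}e.$$
The bound $e^y\le1+2y$ at $y=r^{-1}\log(1+r)\le1$ gives $(1+r)^{1+1/r}\le r+t_0$ for $0<r\le m$. Finally, $m!\ge(m/e)^m$. ∎

Write $\xi=[H,\ \tau I]\,\zeta$, where $\zeta$ has independent $\mathcal N(0,\operatorname{diag}(\Sigma_{XX},I))$ columns, and let $\gamma$ be the law of $\zeta$. The matrix $\zeta$ has at most $2m$ rows $\zeta_i$. Each row affects at most $B$ records, and each record is affected by at most $B+1$ rows.

The next lemma combines the approximate tensorization of entropy of Ascolani, Lavenant and Zanella [18], whose transport argument we follow, with standard consequences [19], [20]. Let $\phi(u)=e^u-1-u$.

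**Lemma 2.** *(a) Let $\mu=f\gamma$ be a probability measure, with $f$ bounded away from $0$ and $\infty$. If $f_i>0$ does not depend on $\zeta_i$, then*
$$D(\mu\|\gamma)\le B^2\sum_i\mathbb E_\mu\,\phi\big(\log(f_i/f)\big).$$

*(b) Suppose that each function $\Phi_u(\xi)$ changes by at most $L$ when one record changes. Let $U$ be jointly distributed with $\xi$, and let $U'$ have the law of $U$ and be independent of $\xi$. Then*
$$|\mathbb E\Phi_U(\xi)-\mathbb E\Phi_{U'}(\xi)|\le CL\sqrt{m\,I(\xi;U)}.$$

*Proof.* Let the subscript $-i$ denote the marginal with row $i$ removed. We first show that
$$D(\mu\|\gamma)\le B^2\sum_i\big[D(\mu\|\gamma)-D(\mu_{-i}\|\gamma_{-i})\big]. \tag{5}$$
By bounded approximation we may take $f$ smooth. Let $F$ be the increasing triangular map from $\mu$ to $\gamma$. Let $v_i(z)$ agree with $F(z)-z$ in row $i$ and vanish elsewhere. With $\theta=B^{-2}$, let $\mu^i$ be the image of $\mu$ under the triangular map $z\mapsto z+\theta v_i(z)$.

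Since $\log(1-\theta+\theta\,\partial_lF_l)\ge\theta\log\partial_lF_l$ for each scalar coordinate $l$,
$$\sum_i[h(\mu^i)-h(\mu)]\ge\theta[h(\gamma)-h(\mu)].$$
The potential $V=-\log\gamma$ has Hessian between $I/B$ and $BI$, so
$$\sum_i[V(z+\theta v_i)-V(z)]\le\theta[V(F(z))-V(z)].$$
Together these give $\sum_i[D(\mu\|\gamma)-D(\mu^i\|\gamma)]\ge\theta D(\mu\|\gamma)$. Also $D(\mu^i\|\gamma)\ge D(\mu_{-i}\|\gamma_{-i})$, because $\mu^i_{-i}=\mu_{-i}$. This proves (5).

The $i$th term of (5) is $\mathbb E_\mu\log(f/\bar f_i)$, where $\bar f_i=\mathbb E_\gamma[f\mid\zeta_{-i}]$. Part (a) follows from
$$\mathbb E_\mu\log(f_i/\bar f_i)\le\mathbb E_\gamma f_i-1=\mathbb E_\mu[f_i/f]-1.$$

For (b), take $f\propto e^{\lambda\Phi_u}$ and let $f_i$ be its essential infimum over row $i$. Since $\phi(x)\le x^2/2$ for $x\le0$, part (a) gives $D(\mu\|\gamma)\le CmL^2\lambda^2$. Herbst's argument yields $\log\mathbb Ee^{\lambda(\Phi_u-\mathbb E\Phi_u)}\le CmL^2\lambda^2$ for all real $\lambda$. Apply the Donsker–Varadhan inequality to $P_{\xi|U=u}$, average over $u$, and optimize $\lambda$. ∎

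**Lemma 3.** *Let $A,A'$ be jointly distributed attacks and $0<\eta\le1/2$. Then*
$$\mathcal I(A+A')\le\mathcal I(A)+3\eta m+C_\eta\,\mathbb E\|A'\|_1. \tag{6}$$
*If $A'$ lies in a subspace of dimension at most $N$ that is determined by $\xi$, then*
$$\mathcal I(A+A')\le\mathcal I(A)+\eta m+\frac N2\log\Big(1+\frac{\mathbb E\|A'\|^2}{N\eta\sigma^2}\Big). \tag{7}$$

*Proof.* Split $Z=Z_1+Z_2$ into independent Gaussian parts with variances $(1-\eta)\sigma^2$ and $\eta\sigma^2$. By data processing,
$$\mathcal I(A+A')\le I(A;A+Z_1\mid\xi)+I(A';A'+Z_2\mid\xi).$$
Since $h(A+Z_1\mid\xi)\le h(A+Z\mid\xi)$, the first term is at most $\mathcal I(A)+\eta m$. The Gaussian capacity bound for the second term gives (7).

The second term is also at most $\sum_s\mathbb E\,D(\mathcal N(A'_s,\eta\sigma^2)\|q)$ for any density $q$. Take $q=(1-\eta)\mathcal N(0,\eta\sigma^2)+\eta\,\mathrm{Laplace}(0,1)$. Then $D(\mathcal N(a,\eta\sigma^2)\|q)\le2\eta+C_\eta|a|$, as one sees by keeping only the Gaussian component when $|a|\le1$ and only the Laplace component otherwise. This gives (6). ∎

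## IV. Communication Threshold for the Ergodic Data Integrity

### A. Simulation of Short Protocols

A transcript may contain nearly $m\log_2m$ bits. The next theorem shows that its effect on the attack can be reproduced with $o(m)$ bits of information about the data.

**Theorem 1.** *Fix $0<\epsilon<1$ and a finite set $\mathcal A\subset\mathbb R$. Let $A\in\mathcal A^m$ be produced by a $b$-bit protocol with $b\le(1-\epsilon)\log_2m$, under a uniformly random $\pi$. For $m\ge m_0$, one can couple $(\xi,A)$ with a local attack $A'\in\mathcal A^m$ with seed $U$ such that*
$$I(\xi;U)+\mathbb E\,\#\{s:A_s\ne A'_s\}\le Cm^{1-\epsilon/8}.$$
*Here $C$ and $m_0$ depend only on $B$, $\epsilon$ and $|\mathcal A|$. In particular, they do not depend on $k$.*

*Proof.* Condition on the key. All bounds below are uniform in it. Pad the protocol so that every agent owns exactly $b=\lfloor(1-\epsilon)\log_2m\rfloor$ nodes on every path to a leaf. Set
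$$t=m^{\epsilon/2},\qquad \delta=t2^b\le m^{1-\epsilon/2},$$
and take $m$ large enough that $b\ge1$ and $t\ge\max\{t_0,2B\}$.

For a transcript $\Pi$, let $\mathcal R_j\subset\mathbb R^k$ be the set of records consistent with all the bits sent by agent $j$. Define
$$N_j=\#\{s:\xi_s\in\mathcal R_j\},\qquad w_s=\sum_j\frac{\mathbf 1\{\xi_s\in\mathcal R_j\}}{N_j+t}.$$
Note that $\sum_sw_s\le m$.

*Step 1: Comparison with independent agents.* Let $P$ denote the true law. Define a second law $Q$ with the same distribution of $\zeta$, as follows. Independently, each agent receives any given record with probability $1/(m+\delta)$. With the remaining probability it receives none and broadcasts fair coin flips. Then
$$Q(\Pi\mid\xi)=\prod_j\frac{N_j+t}{m+\delta}.$$
On the other hand, $m!\,P(\Pi\mid\xi)$ is the permanent of $(\mathbf 1\{\xi_s\in\mathcal R_j\})_{j,s}$. Lemma 1 gives
$$P(\Pi\mid\xi)\le\prod_j\frac{N_j+t}m\le e^\delta Q(\Pi\mid\xi). \tag{8}$$

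*Step 2: The weights $w_s$ are close to one.* We claim that every law $\mu$ of $(\zeta,\Pi)$ satisfies
$$\mathbb E_\mu\sum_s|w_s-1|\le\delta+m\sqrt{b/t}+\sqrt{2mb\,D(\mu\|Q)}. \tag{9}$$

At a node of the tree, let $v_j(s)$ be the $Q$-probability that agent $j$ received record $s$, given $\zeta$ and the bits so far. If the agent has sent $b'$ bits and $N'$ records are consistent with them, then $v_j(s)=1/(N'+\delta2^{-b'})$ on those records and is zero elsewhere. Thus $\|v_j\|_1\le1$ and $\|v_j\|_\infty\le1/t$. The vector $\sum_jv_j$ has all entries $m/(m+\delta)$ at the root and equals $(w_s)$ at the leaf.

The $l$th bit $\Pi_l$ changes only the vector of the speaker, to one of two values $v^0,v^1$. Let $p_l$ and $q_l$ be the probabilities of $\Pi_l=1$ under $\mu$ and $Q$, given $\zeta$ and the earlier bits. The previous value of the vector is $(1-q_l)v^0+q_lv^1$, so its increment is
$$(\Pi_l-p_l)u_l+(p_l-q_l)u_l,\qquad u_l=v^1-v^0,\quad \|u_l\|_1\le2,\quad \|u_l\|^2\le2/t.$$

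The first terms are $mb$ martingale differences under $\mu$. Their sum has expected squared norm at most $mb/t$, hence expected $\ell_1$ norm at most $m\sqrt{b/t}$. Pinsker's inequality and the chain rule give $2\sum_l\mathbb E_\mu(p_l-q_l)^2\le D(\mu\|Q)$. By Cauchy–Schwarz, the second terms contribute at most $\sqrt{2mbD(\mu\|Q)}$. The deviation at the root is at most $\delta$. This proves (9).

*Step 3: The transcript carries little information.* Let
$$\ell=\log\frac{Q(\Pi\mid\xi)}{Q(\Pi)},\qquad \lambda=m^{-\epsilon/4},\qquad \mu\propto e^{\lambda\ell}Q,\qquad \bar\ell=\mathbb E_\mu\ell.$$
The function $\ell$ is bounded and $\mathbb E_Q\ell\ge0$. Hence both terms on the left of
$$D(\mu\|Q)+\log\mathbb E_Qe^{\lambda\ell}=\lambda\bar\ell \tag{10}$$
are nonnegative. For each $\Pi$ we have $\mathbb E_\gamma e^\ell=1$. The Donsker–Varadhan inequality therefore gives $\bar\ell\le\mathbb E_\mu D(\mu_{\zeta|\Pi}\|\gamma)$.

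Given $\Pi$, the density of $\mu$ with respect to $\gamma$ is $f=z_\Pi e^{(1+\lambda)\Lambda}$, where $\Lambda=\sum_j\log(N_j+t)$ and $z_\Pi$ is a constant. Let $E_i$ be the set of records affected by $\zeta_i$, and let $\Lambda_i$ be $\Lambda$ computed with those records deleted. Then $\Lambda_i$ does not depend on $\zeta_i$, and
$$\Lambda-\Lambda_i=-\sum_j\log\Big(1-\frac{\#\{s\in E_i:\xi_s\in\mathcal R_j\}}{N_j+t}\Big)=\big(1+O(B/t)\big)\sum_{s\in E_i}w_s.$$

Apply Lemma 2(a) with $f_i=z_\Pi e^{(1+\lambda)(\Lambda_i+|E_i|)}$. We have $\log(f_i/f)\le2B$, and $\phi(u)\le e^{2B}|u|$ for $u\le2B$. Each record belongs to at most $B+1$ sets $E_i$. Using (9) and (10),
$$\bar\ell\le C\Big(\mathbb E_\mu\sum_s|w_s-1|+\frac mt\Big)\le C\Big(\delta+m\sqrt{b/t}+\sqrt{mb\lambda\bar\ell}\Big).$$
It follows that $\bar\ell\le C(\delta+m\sqrt{b/t}+\lambda mb)$. By (8), Jensen's inequality and (10), the mutual information under $P$ satisfies
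$$I(\xi;\Pi)\le\delta+\mathbb E_P\ell\le\delta+\frac1\lambda\log\mathbb E_Pe^{\lambda\ell}\le\delta+\frac\delta\lambda+\bar\ell\le Cm^{1-\epsilon/4}\log m. \tag{11}$$

*Step 4: The injections are nearly independent.* From now on we work under $P$. Define
$$w(a\mid x)=\sum_j\frac{\mathbf 1\{x\in\mathcal R_j,\ a_j(x)=a\}}{N_j+t},\qquad \hat W_s(a)=\frac{w(a\mid\xi_s)+t_0/t}{w_s+|\mathcal A|t_0/t}. \tag{12}$$
For $\alpha\in\mathcal A^m$, the number $m!\,P(\Pi,A=\alpha\mid\xi)$ is the permanent of $(\mathbf 1\{\xi_s\in\mathcal R_j,\ a_j(\xi_s)=\alpha_s\})_{j,s}$. Multiply row $j$ by $t/(N_j+t)$ and apply Lemma 1 to the columns. This gives
$$P(\Pi,A=\alpha\mid\xi)\le e^\delta Q(\Pi\mid\xi)\prod_s\Big(w(\alpha_s\mid\xi_s)+\frac{t_0}t\Big)\le e^{\delta+|\mathcal A|mt_0/t}\,Q(\Pi\mid\xi)\prod_s\hat W_s(\alpha_s),$$
where the last step uses $\sum_sw_s\le m$. Take logarithms and expectations, and discard the nonnegative term $\mathbb E\,D(P_{\Pi|\xi}\|Q_{\Pi|\xi})$. We obtain
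$$\mathbb E\,D\Big(P_{A|\xi,\Pi}\,\Big\|\prod_s\hat W_s\Big)\le\delta+|\mathcal A|mt_0/t.$$

Marton's inequality [21] states that a law at divergence $D$ from a product law on $m$ coordinates can be coupled with it at expected Hamming distance at most $\sqrt{mD/2}$. Thus $A$ can be coupled with a draw from $\prod_s\hat W_s$ at expected distance at most $Cm^{1-\epsilon/4}\sqrt{\log m}$.

*Step 5: A short description of the kernel.* The counts $N_j$ in (12) depend on $\xi$, so we keep only a few of them. Let $\mathcal S$ contain each agent independently with probability $\theta=m^{-\epsilon/4}$. Let $\tilde w$ be the sum in (12) restricted to $j\in\mathcal S$ and divided by $\theta$. It is determined by
$$U=\big(\omega,\ \Pi,\ \mathcal S,\ (N_j)_{j\in\mathcal S}\big).$$
By (11),
$$I(\xi;U)\le I(\xi;\Pi\mid\omega)+\theta m\log(m+1)\le Cm^{1-\epsilon/4}\log m.$$

Let $W_U(\cdot\mid x)$ be $\tilde w(\cdot\mid x)$ normalized to a probability vector, and uniform if $\tilde w(\cdot\mid x)=0$. Normalization at most doubles the $\ell_1$ distance to any probability vector. Hence
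$$\|W_U(\cdot\mid\xi_s)-\hat W_s\|_1\le2\Big(\|\tilde w(\cdot\mid\xi_s)-w(\cdot\mid\xi_s)\|_1+|w_s-1|+\frac{2|\mathcal A|t_0}t\Big).$$

Over the choice of $\mathcal S$, the variable $\tilde w(a\mid x)$ has mean $w(a\mid x)$ and variance at most $w(a\mid x)/(\theta t)$. The first term in parentheses therefore has expected sum over $s$ at most $m\sqrt{|\mathcal A|/(\theta t)}\le Cm^{1-\epsilon/8}$. The other two are of smaller order, by (9) with $\mu=P$ and $D(P\|Q)\le\delta$. Couple $\hat W_s$ with $W_U(\cdot\mid\xi_s)$ coordinate by coordinate and compose with the coupling of Step 4. ∎

### B. Attacks Below the Threshold

**Theorem 2.** *Fix $B$ and $0<\epsilon<1$. As $m\to\infty$,*
$$\sup\big[\mathcal C(k,0)-\mathcal C(k,b)\big]\to0,$$
*where the supremum is over all $B$-regular systems with $m$ sensors, all $k\ge1$ and all $b\le(1-\epsilon)\log_2m$.*

*More precisely, for each $\eta>0$ there are a finite set $\mathcal A$ and an $m_0$, depending only on $(B,\epsilon,\eta)$, such that for $m\ge m_0$ some silent attack with entries in $\mathcal A$ has $\mathcal J\le m(\mathcal C(k,b)+\eta)$.*

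*Proof.* It suffices to prove the second statement with $C\eta$ in place of $\eta$. Take a protocol that is within $\eta$ of optimal and no worse than the zero attack. Draw $\pi$ uniformly. By convexity of the divergence, the resulting attack satisfies $\mathcal J(A)\le m(\mathcal C(k,b)+\eta)$. By (3), $\mathbb E\|A\|^2\le Cm$.

*Reduction to a finite alphabet.* Let $N\ge2$ be an integer. The intervals $(L,L^2]$ with $L=N^{2^i}$, $0\le i<N$, are disjoint. For one of these values of $L$,
$$\mathbb E\sum_sA_s^2\,\mathbf 1\{L<|A_s|\le L^2\}\le Cm/N.$$
If $|A_s|\le L$, let $\bar A_s$ be $A_s$ rounded toward zero to a multiple of $1/N$. Otherwise let $\bar A_s=0$. Each agent can make this change without communicating.

Write $A=\bar A+A^{(1)}+A^{(2)}$, where $A^{(2)}$ collects the entries of magnitude above $L^2$. Then $\mathbb E\|A^{(1)}\|^2\le Cm/N$ and $\mathbb E\|A^{(2)}\|_1\le Cm/L^2$. By convexity of the quadratic form and (1),
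$$\mathbb E[\bar A^{\mathsf T}\Omega\bar A-A^{\mathsf T}\Omega A]\le2\,\mathbb E\big|(A^{(1)}+A^{(2)})^{\mathsf T}\Omega\bar A\big|\le Cm\big(N^{-1/2}+\eta+C_\eta/L\big).$$
Also $\mathbb E\|A-\bar A\|_1\le CmN^{-1/2}$. For $N$ large in terms of $B$ and $\eta$, (2) and (6) give $\mathcal J(\bar A)\le\mathcal J(A)+C\eta m$. The entries of $\bar A$ lie in a finite set $\mathcal A$ that depends only on $N$. Put $L_0=\max_{a\in\mathcal A}|a|$.

*Reduction to a local attack.* Theorem 1 gives a local attack $A'$ with $I(\xi;U)=o(m)$ that differs from $\bar A$ in $o(m)$ entries on average. All entries are bounded by $L_0$. Hence (2) and (6) give $\mathcal J(A')\le\mathcal J(\bar A)+o(m)$.

*Removing the dependence of the seed.* Let $U'$ have the law of $U$ and be independent of $\xi$. Let $A''$ be the silent attack with kernel $W_{U'}$. The density of $A''+Z$ given $\xi$ is
$$p(v\mid\xi)=\int\prod_sg_u(v_s\mid\xi_s)\,P_U(du),\qquad g_u(y\mid x)=\sum_aW_u(a\mid x)\,\varphi(y-a),$$
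where $\varphi$ is the $\mathcal N(0,\sigma^2)$ density. Use (1) with $\|\Omega_2\|\le\eta/L_0^2$, and define
$$\Phi_u(\xi)=\mathbb E\big[\tfrac12a^{\mathsf T}\Omega_1a+\log p(a+Z\mid\xi)\big],$$
where the expectation is over $Z$ and $a\sim\prod_sW_u(\cdot\mid\xi_s)$.

We have $-h(A'+Z\mid\xi)\ge\mathbb E\log p(A'+Z\mid\xi)$, with equality when $A'$ is replaced by $A''$. Therefore
$$\mathcal J(A'')-\mathcal J(A')\le\mathbb E\Phi_{U'}(\xi)-\mathbb E\Phi_U(\xi)+\eta m. \tag{13}$$

Now change one record $\xi_s$, keeping $Z$ and the entries of $a$ other than $a_s$ fixed. The quadratic term changes by a bounded amount, because $\Omega_1$ has bounded absolute row sums. In the integral defining $p$, only the $s$th factor changes. Before and after the change, and for every value of the integration variable, this factor lies between $\varphi(0)e^{-(|Z_s|+2L_0)^2/2\sigma^2}$ and $\varphi(0)$. Thus $\Phi_u$ changes by at most a constant depending on $B$ and $\eta$. By Lemma 2(b), the right side of (13) is at most $\eta m+o(m)$. ∎

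### C. Attacks Above the Threshold

The following attack combines one-bit correlation estimates [22] with thresholding [7].

**Theorem 3.** *For $m\ge2$ and $k,b\ge1$,*
$$\mathcal C(k,b)\le C\sqrt{\frac{\log m}{\min\{k,b\}}}.$$
*If $\tau=0$, then also $\mathcal C(k,0)\le Cm/k$. Neither attack uses $H$ or $\Sigma_{XX}$.*

*Proof.* Let $q=\min\{k,\lfloor b/2\rfloor\}$. If $q=0$, the zero attack suffices. Otherwise each agent broadcasts the signs of $q$ readings. It also broadcasts their root mean square $\hat\sigma_s$, clipped to $[0,C]$ and quantized with $q$ bits.

Let $z_{ss'}$ be the average product of the signs at sensors $s$ and $s'$, and put
$$\hat\Gamma_{ss'}=\hat\sigma_s\hat\sigma_{s'}\sin\big(\tfrac\pi2z_{ss'}\big)-\tau^2\mathbf 1\{s=s'\}.$$
By the arcsine law, Hoeffding's inequality and Gaussian concentration, each error $e=\hat\Gamma_{ss'}-\Gamma_{ss'}$ satisfies $\Pr(|e|>u)\le C\exp(-cqu^2)$.

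Soft-threshold the entries at $\lambda=C'\sqrt{(\log m)/q}$. The error in an entry is then at most $\min\{|\Gamma_{ss'}|,2\lambda\}+(|e|-\lambda)_+$. For large $C'$, the last term has second moment at most $C/(mq)$. Let $K$ be the Frobenius projection of the result onto the positive semidefinite cone. Since $\Gamma$ lies in that cone and has bounded absolute row sums,
$$\mathbb E\|K-\Gamma\|_F^2\le C(m\lambda+m/q).$$
The construction commutes with relabeling, so the agents can carry it out without knowing their placement. They draw $A\sim\mathcal N(0,K)$ with the key, and (4) gives the first bound.

For the second bound, let the key be $g\sim\mathcal N(0,I_k)$ and set $A_s=\langle g,\xi_s\rangle/\sqrt k$. Given $\xi$, this attack has covariance $K=\xi\xi^{\mathsf T}/k$, so it is the attack of [6] with known mean. Here $\mathbb E\|K-\Gamma\|_F^2\le Cm^2/k$, and (4) applies again. ∎

## V. Explicit Expression for the Optimal Data Integrity Below the Threshold

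In this section we assume that the variances $T_{ss}$ lie in a fixed finite set $\mathcal V$, and that each value is taken by at least $m/B$ sensors. We call $T_{ss}$ the *type* of sensor $s$. Constants may now depend on all fixed parameters.

Put $x_s=\xi_s/\sqrt{T_{ss}}$. Let $R$ be the correlation matrix of $T$, and let $S_{ss'}=\langle x_s,x_{s'}\rangle/k$. The absolute row sums of $R$ are at most $C$.

Let $\mathcal M$ be the cone of positive semidefinite $m\times m$ matrices whose $(s,s')$ entry depends only on the types of $s$ and $s'$. For $d\ge1$, define
$$\mathcal K_d=\Big\{M_\infty\circ I+\sum_{i\ge d}M_i\circ R^{\circ i}:\ M_\infty,M_i\in\mathcal M,\ \sum_{i\ge d}\operatorname{tr}M_i<\infty\Big\}.$$

We use Mehler's formula. Let $x,y\in\mathbb R^k$ be jointly Gaussian standard vectors with $\mathbb E[xy^{\mathsf T}]=rI$, and let $f^{[i]}$ denote the Hermite component of $f$ of degree $i$. Then
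$$\mathbb E[f(x)g(y)]=\sum_{i\ge0}r^i\langle f^{[i]},g^{[i]}\rangle. \tag{14}$$
Inner products and norms of functions refer to the standard Gaussian measure.

### A. A Resolvent Estimate

**Lemma 4.** *Let $k\asymp m$ and $G=(M\circ S+K+\sigma^2I)^{-1}$, where $M,K\succeq0$ are deterministic and $M$ has bounded diagonal. Then $\operatorname{var}(G_{ss'})=O(1/k)$.*

*Suppose also that $h_s,g_s$ are functions with uniformly bounded $L^4$ norms, orthogonal to $1$ and $\|x\|^2$, and that each $h_s$ is orthogonal to the linear functions. Then*
$$\sum_{s,s'}\big|\operatorname{cov}\big(G_{ss'},\,h_s(x_s)g_{s'}(x_{s'})\big)\big|=O(m^{3/4}).$$

*Proof.* Let $y$ be the matrix with rows $x_s/\sqrt k$. Write $M=\sum_\alpha u_\alpha u_\alpha^{\mathsf T}$ and $F=[\operatorname{diag}(u_1)y,\operatorname{diag}(u_2)y,\dots]$. Then $M\circ S=FF^{\mathsf T}$ and $\|F\|_F\le C\|y\|_F$. The matrix $G$ is the upper left block of the inverse of
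$$\begin{pmatrix}K+\sigma^2I&F\\-F^{\mathsf T}&I\end{pmatrix}.$$
This block matrix is affine in $y$, and its symmetric part is at least $cI$. Hence $G_{ss'}$ and its first three derivatives in $y$, in directions of unit Frobenius norm, are bounded. The Gaussian Poincaré inequality gives the variance bound.

Fix a pair and put $r=R_{ss'}$, $h=h_s(x_s)$ and $g=g_{s'}(x_{s'})$. There are $O(m)$ pairs with $|r|>1/2$, and by the variance bound they contribute $O(\sqrt m)$ in total.

Suppose that $|r|\le1/2$. Let $\Theta$ be the $2\times2$ block of $S$ on $\{s,s'\}$, and let $\Delta=\Theta-\mathbb E\Theta$. Every fixed $L^p$ norm of $\Delta$ is $O(k^{-1/2})$.

Gaussian regression on rows $s$ and $s'$ gives $y=Vy_{\{s,s'\}}+y'$, where $\|V\|\le C$. The residual $y'$ is independent of those rows, and its law is invariant under rotations of $\mathbb R^k$. Since $G$ is also invariant,
$$\mathbb E[G_{ss'}\mid x_s,x_{s'}]=\mathbb E_{y'}\,G_{ss'}\big(V[\Theta^{1/2},0]+y'\big).$$
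This function of $\Theta$ is bounded and has three bounded derivatives near $\mathbb E\Theta$. It therefore equals a polynomial of degree two in $\Delta$ with bounded coefficients, plus $O(\|\Delta\|^3)$. The remainder contributes $O(k^{-3/2})$ per pair, hence $O(\sqrt m)$ in total.

*Linear terms.* Since $g$ has mean zero, (14) gives $|\mathbb E[\Delta_{11}hg]|\le|r|\,\|\Delta_{11}h\|_2\|g\|_2=O(|r|k^{-1/2})$. The same holds for $\Delta_{22}$. Differentiating the joint density of $(x_s,x_{s'})$ in $r$ gives
$$\partial_r\mathbb E[hg]=\frac k{(1-r^2)^2}\,\mathbb E\Big[\big((1+r^2)\Delta_{12}-r(\Delta_{11}+\Delta_{22})\big)hg\Big].$$
The left side is $O(|r|)$ by (14), because $h_s$ has no linear component. Hence $\mathbb E[\Delta_{12}hg]=O(|r|k^{-1/2})$. The sum over all pairs is $O(\sqrt m)$.

*Quadratic terms.* These are always $O(1/k)$. The $O(mk^{3/4})$ pairs with $|r|>k^{-3/4}$ thus contribute $O(m^{3/4})$.

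For the other pairs, the $\chi^2$ divergence of the law of $(x_s,x_{s'})$ from the independent law is $(1-r^2)^{-k}-1=O(k^{-1/2})$. By Cauchy–Schwarz, we may set $r=0$, in both the law and the definition of $\Delta$, at a cost of $O(k^{-5/4})$ per pair. At $r=0$, the terms $\Delta_{11}^2$, $\Delta_{22}^2$, $\Delta_{11}\Delta_{22}$ and $\Delta_{12}\Delta_{22}$ contribute zero by the orthogonality assumptions. Bessel's inequality bounds the remaining two:
$$\mathbb E[\Delta_{12}\Delta_{11}hg]=k^{-1}\big\langle\mathbb E[x_s\Delta_{11}h],\mathbb E[x_{s'}g]\big\rangle=O(k^{-3/2}),$$
$$\mathbb E[\Delta_{12}^2hg]=k^{-2}\big\langle\mathbb E[(x_sx_s^{\mathsf T}-I)h],\mathbb E[(x_{s'}x_{s'}^{\mathsf T}-I)g]\big\rangle=O(k^{-2}).$$
These pairs contribute $O(m^2k^{-5/4})=O(m^{3/4})$. ∎

### B. Asymptotic Ergodic Data Integrity

**Theorem 4.** *Consider $B$-regular systems with finitely many types as above. Let $m\to\infty$ with $b\le(1-\epsilon)\log_2m$ for a fixed $0<\epsilon<1$.*

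*(a) Fix an integer $d\ge1$. If $k^{d-1}/m\to0$ and $k^d/m\to\infty$, then*
$$\mathcal C(k,b)=\inf_{K\in\mathcal K_d}J(K)+o(1).$$
*The lower bound needs only $k^{d-1}/m\to0$.*

*(b) If $k/m\to\beta\in(0,\infty)$, then*
$$\mathcal C(k,b)=\inf_{M\in\mathcal M,\ K\in\mathcal K_2}\mathbb E\,J(M\circ S+K)+o(1).$$

For $\tau=0$, the attack of [6] is the point $M_{ss'}=\sqrt{T_{ss}T_{s's'}}$, $K=0$ in (b). Thus an asymptotically optimal attack reweights the sample covariance by type and adds an independent Gaussian term built from higher entrywise powers of the correlations.

*Proof.* We prove the lower bounds first. By Theorem 2 it suffices to treat silent attacks with $|A_s|\le L$, for each fixed $L$. Write
$$A_s=f_s(x_s)+e_s,\qquad f_s(x_s)=\mathbb E[A_s\mid\xi,U].$$
The function $f_s$ depends only on $U$ and the type of $s$. Given $(\xi,U)$, the $e_s$ are independent and centered.

*Removing a low-dimensional part.* In case (a), let $\mathcal P$ be the space of polynomials on $\mathbb R^k$ of degree less than $d$. In case (b), let $\mathcal P=\operatorname{span}\{1,\|x\|^2-k\}$. In both cases $\dim\mathcal P=o(m)$, and $\mathcal P$ is spanned by functions of pure Hermite degree.

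Decompose $f_s=p_s+g_s$ with $p_s\in\mathcal P$ and $g_s\perp\mathcal P$. Put $A^0_s=p_s(x_s)$ and $A^1=A-A^0$. By (14), $\mathbb E[A^0(A^1)^{\mathsf T}]=0$, so removing $A^0$ does not increase the quadratic term in (2). Given $\xi$, the vector $A^0$ lies in a subspace of dimension at most $|\mathcal V|\dim\mathcal P=o(m)$, and $\mathbb E\|A^0\|^2\le L^2m$. By (7),
$$\mathcal J(A)\ge\mathcal J(A^1)-o(m).$$

Again by (14),
$$\bar K:=\mathbb E[A^1(A^1)^{\mathsf T}]=\operatorname{diag}(\mathbb Ee_s^2)+\sum_iM_i\circ R^{\circ i},\qquad (M_i)_{ss'}=\mathbb E\langle g_s^{[i]},g_{s'}^{[i]}\rangle,$$
and each $M_i$ belongs to $\mathcal M$.

*Lower bound in (a).* Here $\bar K\in\mathcal K_d$. Conditioning reduces entropy, and the Gaussian law maximizes entropy for given second moments. Hence $\mathcal J(A^1)\ge mJ(\bar K)$.

*Lower bound in (b).* Set
$$M=M_1,\qquad K=\bar K-M\circ R\in\mathcal K_2,\qquad K^*=M\circ S+K,\qquad G=(K^*+\sigma^2I)^{-1}.$$
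Then $\mathbb EK^*=\bar K$. Bounding $h(A^1+Z\mid\xi)$ by the cross entropy with $\mathcal N(0,G^{-1})$ gives
$$\mathcal J(A^1)\ge m\,\mathbb EJ(K^*)-\tfrac12\mathbb E\big[(A^1)^{\mathsf T}GA^1-\operatorname{tr}(GK^*)\big]. \tag{15}$$

Write $g_s=l_s+h_s$, where $l_s$ is the linear component. Invariance under rotations of $\mathbb R^k$ gives $\mathbb E[G_{ss'}l_s(x_s)l_{s'}(x_{s'})]=M_{ss'}\mathbb E[G_{ss'}S_{ss'}]$. The last expectation in (15) therefore equals
$$\sum_s\operatorname{cov}(G_{ss},e_s^2)+\sum_{s,s'}\operatorname{cov}\big(G_{ss'},\,h_s(x_s)(h_{s'}+2l_{s'})(x_{s'})\big).$$

The first sum is $O(\sqrt m)$ by the variance bound in Lemma 4. The functions $p_s$ and $l_s$ are polynomials of degree at most two with $L^2$ norm at most $L$. By hypercontractivity their $L^4$ norms are bounded, and hence so are those of the $h_s$. Lemma 4, applied for each value of $U$, shows that the second sum is $O(m^{3/4})$.

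*Upper bounds.* By (3), we may restrict both infima to matrices of trace at most $Cm$. Each type has at least $m/B$ sensors, so these matrices have bounded diagonal.

Fix such a $K\in\mathcal K_d$, with coefficients $M_i$ viewed as matrices indexed by types, and suppose that $k^d/m\to\infty$. For each $i\ge d$, independently, the key supplies jointly Gaussian tensors $\Xi_i(v)\in(\mathbb R^k)^{\otimes i}$, $v\in\mathcal V$. Their entries are centered, independent across positions, and have covariance $M_i$ across types.

The agent at sensor $s$ takes the element $\hat v_s\in\mathcal V$ nearest to $\|\xi_s\|^2/k$. This is its type except with probability $Ce^{-ck}$. It injects
$$\sum_{i\ge d}\big\langle\Xi_i(\hat v_s),(\xi_s/\|\xi_s\|)^{\otimes i}\big\rangle$$
plus independent Gaussian noise of variance $M_\infty(\hat v_s,\hat v_s)$. Given $\xi$, the attack is Gaussian with covariance
$$\hat K_{ss'}=M_\infty(\hat v_s,\hat v_s)\mathbf 1\{s=s'\}+\sum_{i\ge d}M_i(\hat v_s,\hat v_{s'})\,\hat r_{ss'}^{\,i},$$
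where $\hat r_{ss'}$ is the cosine of the angle between the two records.

Fix $\eta>0$, and write $r=R_{ss'}$ and $\hat r=\hat r_{ss'}$. If $|r|=1$, then $\hat r=r$. Uniformly over $\eta<|r|<1$, we have $\hat r-r\to0$ and $(1-\hat r^2)/(1-r^2)\to1$ in probability. The second limit holds because that ratio is a $\chi^2_{k-1}$ variable divided by a $\chi^2_k$ variable. Hence $\hat r$ has the sign of $r$ with probability tending to one, and $\log|\hat r|/\log|r|\to1$. It follows that $\sup_i|\hat r^i-r^i|\to0$ in probability. The $O(m/\eta)$ pairs with $|r|>\eta$ therefore contribute $o(m)$ to $\mathbb E\|\hat K-K\|_F^2$.

For the other pairs, note that $|\hat r|\le2|S_{ss'}|$ except with probability $Ce^{-ck}$. Thus
$$\mathbb E(\hat K_{ss'}-K_{ss'})^2\le C(r^{2d}+\mathbb E\hat r^{2d})\le C(\eta|r|+k^{-d}).$$
These pairs contribute at most $C(\eta m+m^2k^{-d})$. Since $\eta$ is arbitrary, $\mathbb E\|\hat K-K\|_F^2=o(m)$, and (4) proves (a).

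For (b), use this construction with $d=2$ and add $\langle\Xi_1(\hat v_s),\xi_s\rangle/\sqrt{k\hat v_s}$, where $\Xi_1$ has covariance $M$ across types. When all types are identified correctly, the added covariance is $M\circ S$. The opposite event has probability at most $Cme^{-ck}$, and it contributes $o(1)$ by (4) and Cauchy–Schwarz. ∎

## VI. Application to Replicated Test Systems

Fix a test system $(H_0,\Sigma_0,\sigma,\tau)$ with $\sigma>0$, $\Sigma_0\succ0$, and $H_0$ of full column rank with no zero row. The replicated system $H=H_0\otimes I$, $\Sigma_{XX}=\Sigma_0\otimes I$ has the spectrum assumed in [6]. It satisfies Definition 1 and the assumption of Section V for some $B$.

**Corollary 1.** *Suppose that two noiseless measurements of the test system have correlation $\rho$ with $0<|\rho|<1$. Fix $0<\epsilon<1$. There is a constant $c_0>0$ such that, for all large $m$ and all $b\le(1-\epsilon)\log_2m$:*

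*(a) if $\tau>0$, then $\mathcal C(k,b)\ge c_0$ for every $k$;*

*(b) if $\tau=0$, then $\mathcal C(k,b)\ge c_0$ for every $k\le c_0m$.*

*Proof.* By Cauchy–Schwarz, every $K\in\mathcal K_d$ satisfies
$$|K_{ss'}|\le|R_{ss'}|^d\sqrt{K_{ss}K_{s's'}}.$$
Take $d=1$ in (a) and $d=2$ in (b). For each copy of the given pair, $|R_{ss'}|^d<|\rho|$. The corresponding $2\times2$ block of $K$ is thus at a distance from that of $\Gamma$ that is bounded below. These blocks are disjoint and their number is proportional to $m$, so $\|K-\Gamma\|_*\ge cm$.

The eigenvalues $\lambda_i$ of $\Omega^{1/2}(K-\Gamma)\Omega^{1/2}$ then satisfy $\sum_i|\lambda_i|\ge cm$, and
$$2mJ(K)=\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\ge\sum_i\big(|\lambda_i|-\log(1+|\lambda_i|)\big).$$
Jensen's inequality gives $J(K)\ge c$ on $\mathcal K_d$.

The lower bound of Theorem 4(a) with $d=1$ applies to every sequence $k=k(m)$, which proves (a). If (b) failed for every $c_0$, there would be a sequence with $k=o(m)$ and $\mathcal C(k,b)\to0$. This contradicts the same bound with $d=2$. ∎

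For a sufficiently small fixed target excess cost, Corollary 1 and Theorem 3 give the following learning requirements.

| Bits per agent | Noiseless records | Noisy records |
|---|---|---|
| At most $(1-\epsilon)\log_2m$ | $\Theta(m)$ samples | Target is unattainable |
| A large enough multiple of $\log m$ | $O(\log m)$ samples | $O(\log m)$ samples |

As an example, take $H_0=I_2$ and $\Sigma_0=\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$ with $0<\rho<1$, and put $r=\rho/(1+\tau^2)$. In the regime of Theorem 4(a), the cost converges to
$$\min_{a\ge0,\ 0\le u\le r^d}\ \frac14\sum_\pm\psi\Big(\frac{a(1\pm u)+\sigma^2}{1\pm\rho+\sigma^2}\Big),\qquad \psi(x)=x-1-\log x.$$
This example also shows that the threshold in Theorem 2 cannot be raised.

**Proposition 1.** *For every $\epsilon>0$ there is a replicated system such that, with $k=b=\lfloor(1+\epsilon)\log_2m\rfloor$,*
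$$\mathcal C(k,b)\to0\qquad\text{and}\qquad\liminf_{m\to\infty}\mathcal C(k,0)>0.$$

*Proof.* Use the example with $\tau=0$ and $\sigma=1$. The second claim follows from Corollary 1.

Two paired readings have opposite signs with probability $p=(\arccos\rho)/\pi$. Choose $\rho$ so close to $1$ that $p<1/4$ and $(1+\epsilon)(1-h_2(2p))>1$, where $h_2$ is the binary entropy in bits. Every agent broadcasts its $b$ signs. Join two agents if their strings differ in at most $2pb$ places.

An agent is joined to its partner with probability tending to one. Its expected number of other neighbors is at most $m2^{-b(1-h_2(2p))}\to0$. Let each connected component of size two inject an independent draw from $\mathcal N(0,\Sigma_0)$, and let all other agents inject zero. The resulting covariance satisfies $\mathbb E\|K-\Gamma\|_F^2=o(m)$, and (4) completes the proof. ∎

## VII. Conclusion

For $B$-regular systems and agents that do not know their placement, broadcasting up to $(1-\epsilon)\log_2m$ bits each is asymptotically no better than silence. On replicated test systems with partially correlated sensors, the linear learning requirement of the sample covariance attack is then a limit on all attacks, and noise in the stored readings keeps the excess cost positive. A large enough multiple of $\log m$ bits removes both obstacles. Limiting historical data therefore offers these systems little protection once compromised devices can exchange short messages or pool their data.

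The results do not cover long-range state correlations, known placements, or a budget on total rather than per-agent communication. The constant in the threshold is sharp over the class of regular systems, and we have not determined it for each individual system. At the scales $k^d\asymp m$ with $d\ge2$, Theorem 2 applies but we give no formula for the cost.
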